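# Independent edge signs: how many features does the AZ-whiteness test need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AZ-whiteness test adds up the signs of the scalar products between neighboring node signals, and is calibrated as if these signs were independent coin flips. We ask whether white noise can actually produce independent signs, and how many features per node this takes. If the nodes may have different distributions, exact independence is attainable in dimension equal to the degeneracy of the graph. This is optimal on chordal graphs and within a constant factor of optimal on every graph. If the nodes share one distribution, exact independence is impossible on any graph with an even cycle. Our main result is that approximate independence is nevertheless inexpensive: there is a distribution in dimension $O(n\log n)$ such that the $\binom n2$ signs among $n$ independent samples are close in total variation to independent coin flips. This is optimal up to the logarithm. The known threshold, which is sharp for spherical and Gaussian signals, is $n^3$. We also give bounds for sparse and spatio-temporal graphs.

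## 1 Introduction

A forecasting model on a sensor network can be assessed by checking whether its residuals look like white noise. The AZ-test of Zambon and Alippi [1] does so on a weighted graph $G=(V,E,\mathbf W)$ carrying a signal $\mathbf X=\{\mathbf x_v\in\mathbb R^F\mid v\in V\}$. Its statistic is

$$
C_G(\mathbf X)=W_2^{-1/2}\sum_{uv\in E}w_{uv}\,s_{uv},\qquad s_{uv}=\operatorname{sgn}(\mathbf x_u^\top\mathbf x_v),\qquad W_2=\sum_{uv\in E}w_{uv}^2 .
$$

The Gaussian calibration in [1] treats the *edge signs* $s_{uv}$ as mutually independent, whereas [1, Lemma 2] establishes pairwise independence. The difference matters. For independent symmetric scalar signals on the complete graph $K_n$,

$$
C_G(\mathbf X)=\frac{\big(\sum_v\operatorname{sgn}\mathbf x_v\big)^2-n}{\sqrt{2n(n-1)}},
$$

which tends to a standardized chi-squared variable and not to a Gaussian one.

Scalar signals fail because the signs along a cycle always multiply to one. Vector signals have no such constraint, which suggests a question: *for which graphs and dimensions $F$ is there a white noise whose edge signs are mutually independent?* Since the AZ-test allows each node its own distribution, we consider both heterogeneous and identically distributed signals.

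Our contributions are these.

- For heterogeneous noise, exact independence is attainable when $F$ is at least the degeneracy of $G$, and is out of reach below a constant fraction of it [Theorem 1].
- For i.i.d. noise, dimension $O(n\log n)$ suffices for approximate independence on every graph with $n$ nodes, and less suffices on sparse graphs [Theorem 2].
- On spatio-temporal graphs, heterogeneous noise needs a dimension independent of the number of time steps, while i.i.d. noise needs one that grows polynomially [Corollary 1].

**Table 1.** Smallest dimension giving independent edge signs on $K_n$, for large $n$.

| Noise | Exactly | Within a fixed total variation distance |
|---|---|---|
| i.i.d., centered Gaussian | impossible | order $n^3$ [7, 9] |
| i.i.d., best distribution | impossible | between $(n-1)/16$ and $O(n\log n)$ |
| independent, best distributions | $n-1$ | between $(n-1)/16$ and $n-1$ |

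Section 2 discusses earlier work. Section 3 states the results for static graphs, Section 4 applies them to spatio-temporal graphs, and Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 Related Work

The AZ-test [1] extends Geary's count of sign changes [3], and the same signs are used in [2] to localize correlation. A single sum of dependent signs can be asymptotically Gaussian; see de Jong [4] and, for the scalar case including the example above, Bhattacharya, Diaconis and Mukherjee [5]. We study the joint law of all the signs.

For i.i.d. signals on $K_n$, the positive edges form a random geometric graph. The signs are independent and fair exactly when this graph has the Erdős–Rényi law $G(n,1/2)$. Following Devroye et al. [6], Bubeck, Ding, Eldan and Rácz [7] located the threshold for spherical signals at $F\asymp n^3$. Bubeck and Ganguly [8] obtained the same sufficient dimension, up to logarithms, for i.i.d. log-concave coordinates. By Eldan and Mikulincer [9], no centered Gaussian distribution does better. Brennan, Bresler and Huang [10] treated Gaussian scalar products on general graphs and found the threshold $n^2$ on $K_{n,n}$. Our Lemma 1 is a second-moment variant of their bipartite estimate.

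Smaller dimensions are known when the edge rule is changed. Bangachev and Bresler [11] obtain $n^2$ for an indefinite bilinear form, about $n^{3/2}$ for even functions of the scalar product, and about $n$ for typical connection functions on the hypercube. Recent work treats other edge densities [12] and kernels [13] on the sphere. We keep the sign of the Euclidean scalar product and optimize the distribution. For this rule we know of no earlier sufficient dimension below $n^3$.

The closest result to Theorem 1 is deterministic. Angelini et al. [14] show that any division of the edges of a $k$-degenerate graph into short and long ones can be realized on the sphere in $\mathbb R^k$, and prove a converse by counting. There, the points are chosen together and with knowledge of the pattern. Ours must be drawn independently and must give every pattern the same probability.

Our lower bounds are routine applications of Warren's theorem [15], used as in [14, 16], and of Forster's theorem [17]. The constructions let one term dominate each scalar product, a device from tropical geometry; see Draisma [18]. Lemma 5 is a standard estimate from cluster expansions [19].

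## 3 Independent edge signs on static graphs

Graphs are finite, simple and undirected, and logarithms are natural. A *noise* on $G$ is a family of independent random vectors $\mathbf x_v\in\mathbb R^F$ such that $\mathbf x_u^\top\mathbf x_v\ne0$ almost surely on every edge. Define

$$
D_G(\mathbf X)=d_{\rm TV}\Big(\text{law of }(s_{uv})_{uv\in E},\ \text{uniform law on }\{-1,1\}^E\Big).
$$

Thus $D_G(\mathbf X)=0$ means that the signs are independent fair coins. The noises we construct have symmetric densities, so they satisfy the distributional assumptions of [1, Theorem 1]. The lower bounds require no symmetry.

### 3.1 Heterogeneous noise

The *degeneracy* of $G$ is the least $k$ for which the nodes can be ordered so that each has at most $k$ earlier neighbors. Equivalently, it is the largest minimum degree of a subgraph.

**Theorem 1.** *Let $G$ have degeneracy $k\ge1$.*

1. *For every $F\ge k$ there is a noise with $D_G(\mathbf X)=0$. Its scalar components are all independent, bounded and symmetric, and have densities.*
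2. *If $F\le k/16$, every noise has $D_G(\mathbf X)\ge1-0.96^{k(k+1)/2}$.*
3. *If $G$ contains $K_{k+1}$ and $F<k$, every noise has $D_G(\mathbf X)>0$.*

**Remark 1 (Examples).** Two features suffice on a square grid and five on any planar graph, whatever its size and degrees. A chordal graph of degeneracy $k$ contains $K_{k+1}$, so its smallest dimension is exactly $k$. For $K_n$ this is $n-1$.

**Remark 2 (Calibration).** Let $\Phi$ be the standard Gaussian distribution function. The Berry–Esseen theorem gives, for every choice of weights,

$$
\sup_y\big|\mathbb P(C_G(\mathbf X)\le y)-\Phi(y)\big|\le D_G(\mathbf X)+W_2^{-1/2}\max_{uv}w_{uv}.
$$

Moreover, for $F\ge k$ the coin-flip law belongs to the null hypothesis. Any test based on edge signs that has level $\alpha$ for all symmetric noises can therefore reject at most a fraction $\alpha$ of the sign patterns.

*Sketch of the proof.* We choose the scales of the components node by node. Duality for the assignment problem lets each edge from the new node to an earlier one be dominated by a different coordinate. Each of these edges then receives its own independent sign. Details are in Appendix A.

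### 3.2 Identically distributed noise

The preceding construction gives every node a separate role. With a common distribution the roles must be drawn at random, and many pairs of nodes draw conflicting ones. Our main theorem shows that the resulting dependencies can be hidden.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $G$ have $n\ge3$ nodes and maximum degree $\Delta\ge1$, and let $0<\varepsilon<1$.*

1. *If*
$$
F\ \ge\ C_0\,\varepsilon^{-2}\min\big\{\,n\log n,\ (n\Delta^3)^{1/4}\log^2n\,\big\},
$$
*there is a distribution $P$ on $\mathbb R^F$ such that i.i.d. noise with law $P$ has $D_G(\mathbf X)\le\varepsilon$. It is a finite mixture of centered nondegenerate Gaussian distributions with diagonal covariances, and depends only on $n,\Delta,\varepsilon,F$.*
2. *If $G$ contains an even cycle, every i.i.d. noise has $D_G(\mathbf X)>0$, in every dimension.*

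**Remark 3 (Optimality).** Theorem 1 also applies to i.i.d. noise. If $F\le(n-1)/16$, the random geometric graph is therefore at distance $1-o(1)$ from $G(n,1/2)$, whatever the distribution. If $F/(n\log n)\to\infty$, it is at distance $o(1)$ for a suitable distribution.

**Remark 4 (Scope).** Both theorems concern existence, and the distributions involve very unequal scales. They do not assert that the signs of a given set of residuals are nearly independent.

*Sketch of the proof.* Let every node draw a label among $Q$ consecutive integers, and color each edge by the sum of its two labels. There are only $O(Q)$ colors, yet a given four-cycle is monochromatic with probability $Q^{-2}$. Each color is given a small block of Gaussian coordinates, and scales can be chosen so that this block decides the signs of the edges of that color.

Fixed labels would concentrate the dependence on a few pairs of nodes. We therefore generate the labels digit by digit along a ternary tree, with fresh digits in every branch. A product of signs has nonzero conditional mean only if each color class has even degrees, and this costs a factor $1/4$ per connected component at each step down the tree. As the tree branches only three ways, the sum over all edge sets can be controlled by a geometric series of ratio $3/4$. On $K_n$ we take $Q$ of order $n/\log n$ and blocks of dimension $O(\log^2n)$. Details are in Appendix B.

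## 4 Independent edge signs on spatio-temporal graphs

For a sequence of $T$ graphs, the multiplex graph $G_T$ of [1] is their disjoint union together with an edge between the copies of each node at consecutive time steps. A spatial edge that persists for two steps creates a four-cycle. Exact independence then requires heterogeneous noise, and the difference between the two kinds of noise grows with $T$.

**Corollary 1.** *Let $T\ge2$ and $0<\varepsilon<1$.*

1. *If every snapshot has degeneracy at most $k$ and $F\ge k+1$, some noise has $D_{G_T}(\mathbf X)=0$.*

*Suppose now that all snapshots equal one graph, with node set $V$ and maximum degree $\Delta\ge1$.*

2. *Some i.i.d. noise has $D_{G_T}(\mathbf X)\le\varepsilon$ whenever*
$$F\ge C_0\,\varepsilon^{-2}\big(|V|T(\Delta+2)^3\big)^{1/4}\log^2(|V|T).$$
3. *Every i.i.d. noise has $D_{G_T}(\mathbf X)\ge1-2\exp\big(-\lfloor T/2\rfloor/(8F^8)\big)$.*

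The proof is in Appendix C. In part 1 the distributions may depend on both node and time.

For comparison, the product of the signs of a triangle has mean of order $F^{-1/2}$ under isotropic Gaussian noise [7]. That noise needs dimension at least of order $T$ as soon as the spatial graph has a triangle.

## 5 Conclusions

The independence on which the AZ-test is calibrated can hold exactly, and the dimension this requires is the degeneracy of the graph up to a constant factor. On the complete graph, approximate independence costs at most one more logarithmic factor if all nodes must share a distribution. The threshold $n^3$ for random geometric graphs is thus a property of the latent distributions studied so far. Over all distributions, the threshold is $n^{1+o(1)}$.

Two gaps remain. We do not know whether the factor $\log n$ can be removed on $K_n$. For i.i.d. noise on a fixed spatial graph, we have only placed the exponent of $T$ between $1/8$ and $1/4$.

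## References

[1] D. Zambon, C. Alippi. AZ-whiteness test: a test for uncorrelated noise on spatio-temporal graphs. arXiv:2204.11135, 2022.

[2] D. Zambon, C. Alippi. Assessment of spatio-temporal predictors in the presence of missing and heterogeneous data. *Neurocomputing*, 2026. arXiv:2302.01701.

[3] R. C. Geary. Relative efficiency of count of sign changes for assessing residual autoregression in least squares regression. *Biometrika* 57, 1970.

[4] P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 1987.

[5] B. B. Bhattacharya, P. Diaconis, S. Mukherjee. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. *Ann. Appl. Probab.* 27, 2017.

[6] L. Devroye, A. György, G. Lugosi, F. Udina. High-dimensional random geometric graphs and their clique number. *Electron. J. Probab.* 16, 2011.

[7] S. Bubeck, J. Ding, R. Eldan, M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

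[8] S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*, 2018.

[9] R. Eldan, D. Mikulincer. Information and dimensionality of anisotropic random geometric graphs. *Geometric Aspects of Functional Analysis*, 2020.

[10] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

[11] K. Bangachev, G. Bresler. Random algebraic graphs and their convergence to Erdős–Rényi. arXiv:2305.04802, 2023.

[12] Z. Hunter, A. Milojević, B. Sudakov. Distinguishability threshold for random geometric graphs. arXiv:2607.22480, 2026.

[13] D. Huang, S. Li. Detecting random geometric graphs with general kernel. arXiv:2610.12765, 2026.

[14] P. Angelini, S. Cornelsen, C. Haase, M. Hoffmann, E. Katsanou, F. Montecchiani, R. Steiner, A. Symvonis. Geometric realizations of dichotomous ordinal graphs. arXiv:2503.07361, 2025.

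[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[16] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[17] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[18] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

[19] R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103, 1986.

## A Proof of Theorem 1

**1) Choice of the scales.** Order the nodes so that each has at most $k$ earlier neighbors. We construct numbers $f_v(j)$, for $v\in V$ and $1\le j\le F$, linearly independent over $\mathbb Q$, with two properties:

- On each edge $uv$, the function $f_u+f_v$ has a unique maximizer $c(uv)$.
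- The edges from a node to its earlier neighbors have distinct maximizers.

Suppose this is done for the nodes before $v$, and let $u_1,\dots,u_r$ be the earlier neighbors of $v$, so $r\le F$. If $r=0$, only linear independence is required. Otherwise, by linear independence, a unique permutation $\pi$ of $\{1,\dots,r\}$ maximizes $\sum_if_{u_i}(\pi(i))$. Renumber the neighbors so that it is the identity.

In the complete directed graph on $\{1,\dots,r\}$, give the arc $i\to j$ the length $f_{u_i}(i)-f_{u_i}(j)-\eta$. By strict optimality, every directed cycle has positive length if $\eta>0$ is small. Let $f_v(j)$ be the shortest-path distance from $1$ to $j$. The triangle inequality gives

$$
f_{u_i}(j)+f_v(j)\le f_{u_i}(i)+f_v(i)-\eta\qquad(i,j\le r,\ i\ne j).
$$

For $j>r$, take $f_v(j)$ so negative that the same inequality holds. Then $c(u_iv)=i$. A small perturbation of $f_v$ preserves this and restores linear independence.

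**2) Independence.** Let $\xi_{v,j}$ be i.i.d. uniform on $[-2,-1]\cup[1,2]$, and put $\mathbf x_v(j)=e^{\beta f_v(j)}\xi_{v,j}$. For a large fixed $\beta$, coordinate $c(uv)$ always outweighs the sum of the others in $\mathbf x_u^\top\mathbf x_v$. In the notation of step 1,

$$
s_{u_iv}=\operatorname{sgn}(\xi_{u_i,i})\operatorname{sgn}(\xi_{v,i}),\qquad i=1,\dots,r.
$$

Given all earlier signals, these $r$ signs are independent and fair. Induction along the order proves part 1.

**3) Counting.** Warren's theorem [15] states that $r$ real polynomials of degree at most two in $p\le r$ variables realize at most $(8er/p)^p$ sign patterns in $\{-1,1\}^r$.

Take a subgraph of minimum degree $k$, with $n'$ nodes and $r\ge kn'/2\ge k(k+1)/2$ edges. With $p=n'F$ we have $r/p\ge8$. The function $(8ey)^{1/y}$ decreases for $y\ge8$, so at most $(64e)^{r/8}<1.92^r$ patterns occur on this subgraph. They have uniform measure at most $0.96^r$, which proves part 2.

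**4) Cliques.** If $D_G(\mathbf X)=0$, there exist vectors $\mathbf y_0,\dots,\mathbf y_k\in\mathbb R^F$ with pairwise negative scalar products. Write a linear relation among $\mathbf y_1,\dots,\mathbf y_k$ as $\mathbf z=\sum_{i\in I}a_i\mathbf y_i=\sum_{j\in J}a_j\mathbf y_j$, with $I,J$ disjoint and all coefficients positive. Multiplying the two expressions gives $\|\mathbf z\|^2\le0$. Then $\mathbf y_0^\top\mathbf z=0$ forces $I=J=\emptyset$. Hence $F\ge k$, which proves part 3. ∎

## B Proof of Theorem 2

We first bound the dependence inside small Gaussian blocks, then construct the noise, and finally combine the blocks.

We identify a graph with its edge set $H$. Let $V(H)$ be the set of its endpoints and $\kappa(H)$ the number of its connected components. Connected edge sets are nonempty. We call $H$ *even* if all its degrees are even.

### B.1 Gaussian blocks

For independent $\mathbf g_v\sim\mathcal N(0,I_d)$, put

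$$
\phi(H)=\mathbb E\prod_{uv\in H}\operatorname{sgn}(\mathbf g_u^\top\mathbf g_v).
$$

The function $\phi$ is multiplicative over components. It vanishes unless $H$ is even, as one sees by replacing $\mathbf g_v$ with $-\mathbf g_v$. For a graph $J$ define

$$
Z(J)=\sum_{H\subseteq J}\phi(H)^2,\qquad 
S(J,v)=\sum_{\substack{H\subseteq J\text{ connected}\\ v\in V(H)}}\phi(H)^2e^{|V(H)|}.
$$

**Lemma 1.** *If $d\ge300N^2$, then $Z(K_N)\le4^N$ and $Z(K_{N,N})\le9$.*

*Proof.* For a finite measure $\mu$, let $\|\mu\|$ be the $L^2$ norm of its density with respect to a reference measure. The reference is uniform for sign patterns and standard Gaussian for real vectors. Passing from real vectors to their signs does not increase this norm, by Jensen's inequality. By Parseval's identity, $Z(J)$ is the squared norm of the law of the signs on $J$.

**1) Truncation.** Let $A=(\mathbf g_i^\top\mathbf g_j/d)_{i,j\le N}-I$. A standard Gaussian $\xi$ satisfies $\mathbb Ee^{y(\xi^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. Diagonalizing a symmetric matrix $B$ with Hilbert–Schmidt norm $\|B\|_{\rm HS}\le1$, we get

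$$
\mathbb Ee^{\theta\operatorname{tr}(BA)}\le e^{2\theta^2/d},\qquad0\le\theta\le d/4.\tag{1}
$$

Hence $\mathbb P(\operatorname{tr}(BA)>r)\le e^{-dr^2/8}$ for $0\le r\le1$. Take a $1/2$-net of the Hilbert–Schmidt unit sphere, of size at most $5^{N^2}$, and a $1/4$-net of the unit sphere of $\mathbb R^N$, of size at most $9^N$. Union bounds give, for $0\le r\le1$,

$$
\mathbb P(\|A\|_{\rm HS}>\tfrac12)\le5^{N^2}e^{-d/128}\le2^{-N^2},\qquad
\mathbb P(\|A\|_{\rm op}>r)\le2\cdot9^Ne^{-dr^2/32}.\tag{2}
$$

Let $\mathcal F=\{\|A\|_{\rm HS}\le1/2\}$. Both graphs have at most $N^2$ edges, so the part of the sign law coming from $\mathcal F^c$ has norm at most $2^{N^2/2}2^{-N^2}\le1$.

On $\mathcal F$ we use a direct Gaussian integration: for symmetric $A,A'$ of operator norm at most $1/2$,

$$
\big\langle\mathcal N(0,I+A),\mathcal N(0,I+A')\big\rangle=\det(I-AA')^{-1/2}.\tag{3}
$$

**2) The complete graph.** Let $A_i$ be the leading $i\times i$ submatrix of $A$, and let $\mathcal F_i=\{\|A_i\|_{\rm HS}\le1/2\}$. These events decrease with $i$. Put $\mathbf y_i=(\mathbf g_j^\top\mathbf g_i/\sqrt d)_{j<i}$, and let $\mu_i$ be the law of $(\mathbf y_2,\dots,\mathbf y_i)$ restricted to $\mathcal F_i$, so that $\|\mu_1\|\le1$.

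Given $\mathbf y_2,\dots,\mathbf y_{i-1}$ and $\mathcal F_{i-1}$, the law of $\mathbf y_i$ is a mixture of laws $\mathcal N(0,I+A_{i-1})$. By (3), each has squared norm at most $(1-\|A_{i-1}\|_{\rm HS}^2)^{-1/2}<2$. Thus $\|\mu_i\|^2\le2\|\mu_{i-1}\|^2$, and

$$
Z(K_N)\le(2^{(N-1)/2}+1)^2\le4^N.
$$

**3) The complete bipartite graph.** Let $\mathbf g_1,\dots,\mathbf g_N$ be the vectors on one side. Given them, the scalar products divided by $\sqrt d$ form $N$ independent $\mathcal N(0,I+A)$ columns. Let $\mu$ be their law restricted to $\mathcal F$. With an independent copy $(A',\mathcal F')$, equation (3) gives

$$
\|\mu\|^2=\mathbb E\big[1_{\mathcal F}1_{\mathcal F'}\det(I-AA')^{-N/2}\big].
$$

On $\mathcal F\cap\mathcal F'$ we have $\|AA'\|_{\rm HS}\le\|A'\|_{\rm op}/2\le1/4$. The power series of the logarithm yields

$$
-\log\det(I-AA')\le\operatorname{tr}(AA')+\|A'\|_{\rm op}^2 .
$$

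Insert this bound, drop $1_{\mathcal F}$, and integrate over $A$ using (1). We obtain $\|\mu\|^2\le e^{N^2/(2d)}\,\mathbb Ee^{U/2}$, where $U=N\|A'\|_{\rm op}^21_{\mathcal F'}$. By (2), $\mathbb P(U>y)\le e^{-2y}$ for $y\ge1$, so $\mathbb Ee^{U/2}\le2$. Hence $\|\mu\|\le2$ and $Z(K_{N,N})\le(2+1)^2$. ∎

**Lemma 2.** *There is an absolute integer constant $C_1$ such that, if $d\ge C_1m^2$, every node $v$ satisfies*

$$
S(K_{m,m},v)\le\frac1{100m},\qquad S(K_m,v)\le\frac1{100}.
$$

*Proof.* Let $R$ be a large integer, $N=Rm$ and $C_1=300R^2$.

**1)** Let $Z_{i,j}$ be the sum of $\phi(H)^2$ over the connected spanning subgraphs of $K_{i,j}$. Lemma 1 gives $\binom Ni\binom NjZ_{i,j}\le9$. Since $\binom mi\le R^{-i}\binom Ni$,

$$
S(K_{m,m},v)=\sum_{1\le i,j\le m}\frac im\binom mi\binom mje^{i+j}Z_{i,j}\le\frac9m\sum_{i,j\ge1}i\,(e/R)^{i+j}.
$$

This is at most $1/(100m)$ for large $R$.

**2)** For $2\le h\le m$, let $Z_h$ be the corresponding sum for $K_h$. Put $r=\lfloor N/h\rfloor$, so that $N/2\le rh\le N$. Counting the spanning subgraphs of $K_{rh}$ with $r$ components of $h$ nodes each, we get

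$$
\frac{(rh)!}{r!\,(h!)^r}\,Z_h^r\le Z(K_{rh})\le4^{rh}.
$$

With $(rh)!\ge(rh/e)^{rh}$ and $r!\le r^r$, this gives $Z_h\le(h-1)!\,(4e)^h(2/N)^{h-1}$. Therefore

$$
S(K_m,v)=\sum_{h=2}^m\binom{m-1}{h-1}e^hZ_h\le\sum_{h\ge2}(4e^2)^h(2/R)^{h-1},
$$

which is at most $1/100$ for large $R$. ∎

### B.2 Construction of the noise

Fix an integer $L\ge1$, and put $M=\lceil(3/2)^L\rceil$ and $Q=2^LM\ge3^L$. Consider the tree of words $\tau$ over $\{0,1,2\}$ of length at most $L$, rooted at the empty word $o$. Set $q_o=M$, and $q_\tau=2$ for all other words.

**Labels.** Each node $v$ draws, for each word $\tau$, a *digit* $b_v(\tau)$ uniform on $\{0,\dots,q_\tau-1\}$. All digits are independent. The *labels* of $v$ are

$$
a_v(o)=b_v(o),\qquad a_v(\tau i)=2a_v(\tau)+b_v(\tau i).
$$

**Colors.** Let $I_o=\{0,\dots,2M-2\}$. Split each $I_\tau$, for $|\tau|<L$, into three consecutive intervals $J_{\tau0},J_{\tau1},J_{\tau2}$ whose sizes differ by at most one, and put

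$$
I_{\tau i}=\{2y+z\mid y\in J_{\tau i},\ z\in\{0,1,2\}\}.
$$

Every $I_\tau$ is an interval with at least three elements, and $|I_{\tau i}|-7\le\frac23(|I_\tau|-7)$. Hence $|I_\tau|\le9$ when $|\tau|=L$.

A *color* is a pair $c=(\tau,y)$ with $|\tau|=L$ and $y\in I_\tau$. We attach it to the tree as a child of $\tau$. There are at most $9\cdot3^L$ colors.

**Routes.** A pair of nodes $(u,v)$, with $u=v$ allowed, descends from the root. At a word $\tau$ with $|\tau|<L$, it moves to the child $\tau i$ for which $a_u(\tau)+a_v(\tau)\in J_{\tau i}$. The new sum of labels then lies in $I_{\tau i}$. At length $L$, it moves to the color

$$
c(u,v)=\big(\tau,\ a_u(\tau)+a_v(\tau)\big).
$$

Let $E_\tau$ be the set of edges of $G$ whose route visits $\tau$, and $E_c$ the set of edges of color $c$. We use three properties.

- **(R1)** The set $E_\tau$ depends only on the digits at proper prefixes of $\tau$.
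- **(R2)** If $uv$ has color $(\tau,y)$, then $a_v(\tau)=y-a_u(\tau)$. For each fixed $\tau$ of length $L$, the label $a_v(\tau)$ is uniform on $Q$ values and determines the digits of $v$ at all prefixes of $\tau$.
- **(R3)** For $c=(\tau,y)$, a component of $E_c$ either is bipartite with one label at $\tau$ on each side, or has the same label at all its nodes. In the second case, $c=c(v,v)$ for each of its nodes $v$.

The first two are immediate, and the third follows from the second.

**Lemma 3.** *There are numbers $f_v(c)$, given by the same function of the digits of $v$ for all nodes, such that $c(u,v)$ is always the unique maximizer of $f_u(c)+f_v(c)$.*

*Proof.* At a word $\tau$, the route selects a child by comparing $a_u(\tau)+a_v(\tau)$ with fixed half-integers $\theta_1<\theta_2<\cdots$. Number the children from zero, and give child $i$ the score

$$
\psi_v=\sum_{j=1}^i(2a_v(\tau)-\theta_j).
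$$

The increments of $\psi_u+\psi_v$ are $2(a_u(\tau)+a_v(\tau)-\theta_j)$. The selected child therefore beats its siblings by at least one.

Let $c_\ell$ be the ancestor of $c$ at depth $\ell$, with $c_{L+1}=c$, and put $f_v(c)=\sum_{\ell=1}^{L+1}\rho^\ell\psi_v(c_\ell)$. The scores take finitely many values. For small $\rho>0$, the first depth at which $c$ leaves the route decides the comparison in favor of $c(u,v)$. ∎

**Signals.** Take independent $\mathbf g_v(c)\sim\mathcal N(0,I_d)$, independent of the digits, and put

$$
\mathbf x_v=\big(e^{\beta f_v(c)}\mathbf g_v(c)\big)_c .
$$

This uses at most $9\cdot3^Ld$ coordinates. Fill any remaining coordinates with independent $\mathcal N(0,e^{-\beta^2})$ variables. The signals are i.i.d., and their law has the form stated in the theorem. By Lemma 3, as $\beta\to\infty$, the sign $s_{uv}$ converges almost surely to

$$
s^*_{uv}=\operatorname{sgn}\big(\mathbf g_u(c)^\top\mathbf g_v(c)\big),\qquad c=c(u,v).
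$$

Choose $\beta$ so that all $\binom n2$ signs agree with their limits with probability at least $1-\varepsilon/4$. If $D^*$ is the total variation distance of $(s^*_{uv})_{uv\in E}$ from the uniform law, then

$$
D_G(\mathbf X)\le D^*+\varepsilon/4.\tag{4}
$$

### B.3 Distance from independence

Given the digits, the mean of $\prod_{uv\in H}s^*_{uv}$, for $H\subseteq E$, is

$$
\Pi(H)=\prod_c\phi(H\cap E_c).
$$

It vanishes outside the event $\mathcal E(H)$ that every $H\cap E_c$ is even. The next lemma measures how unlikely this event is, in terms of the following product over all words:

$$
\Lambda(H)=\prod_\tau q_\tau^{\,2\kappa(H\cap E_\tau)}.
$$

**Lemma 4.** *For every $H\subseteq E$, we have $\mathbb E[\Lambda(H)1_{\mathcal E(H)}]\le1$.*

*Proof.* **1)** Let $\mathcal E_\tau$ be the event that, for every node $u$, each value of the digit at $\tau$ occurs an even number of times among the neighbors of $u$ in $H\cap E_\tau$. By (R2), the neighbors joined to $u$ in any one color below $\tau$ share their digit at $\tau$. Hence $\mathcal E(H)\subseteq\mathcal E_\tau$ for all $\tau$.

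**2)** Reveal the digits word by word, with each word after its proper prefixes. By (R1), the set $H\cap E_\tau$ is known before the digits at $\tau$ are revealed. Choose one edge $uv$ in each of its components, and reveal the digits at $\tau$ of all nodes other than the chosen endpoints.

The only unrevealed neighbor of $u$ is $v$. The parity condition at $u$ thus leaves at most one possible value for $b_v(\tau)$, and symmetrically for $b_u(\tau)$. Given the digits at earlier words, $\mathcal E_\tau$ therefore has probability at most $q_\tau^{-2\kappa(H\cap E_\tau)}$.

**3)** It follows that the partial products of the factors $q_\tau^{2\kappa(H\cap E_\tau)}1_{\mathcal E_\tau}$ form a supermartingale starting at one. By step 1, its final value is at least $\Lambda(H)1_{\mathcal E(H)}$. ∎

**Lemma 5.** *Consider a finite family of connected edge sets $\gamma$, called pieces, with weights $z(\gamma)\ge0$. Suppose that, for some $\eta\ge0$ and all nodes $v$,*

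$$
\sigma(v):=\sum_{\gamma:\,v\in V(\gamma)}z(\gamma)e^{\eta|V(\gamma)|}\le\eta .
$$

*Then the sum of $\prod_{\gamma\in\Gamma}z(\gamma)$, over the sets $\Gamma$ of pieces whose union is connected and contains $v$, is at most $\sigma(v)$.*

*Proof.* Let $\sigma_r(v)$ be this sum restricted to $|\Gamma|\le r$, so that $\sigma_0=0$. From a set $\Gamma$, remove a piece $\gamma$ containing $v$. The remaining pieces form connected groups with disjoint node sets, each meeting $V(\gamma)$. Assign to each group a node that it shares with $\gamma$; these nodes are distinct. If $\sigma_{r-1}\le\sigma$, then

$$
\sigma_r(v)\le\sum_{\gamma:\,v\in V(\gamma)}z(\gamma)\prod_{u\in V(\gamma)}(1+\sigma_{r-1}(u))\le\sigma(v).
$$

The lemma follows by induction on $r$. ∎

**Lemma 6.** *Let $d\ge C_1m^2$. Let $\mathcal G$ be an event determined by the digits on which the following hold:*

- *(a) for every color $c=(\tau,y)$, each component of $E_c$ has at most $m$ nodes with any given label at $\tau$;*
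- *(b) $\Sigma:=\sum_v\sum_cS(E_c,v)\le\varepsilon^2Q^2/2$.*

*Then $D^*\le\mathbb P(\mathcal G^c)+\varepsilon/2$.*

*Proof.* **1) Weights.** Fix digits in $\mathcal G$. For $H\subseteq E_c$ put $\omega_c(H)=\phi(H)^2$. For $H\subseteq E_\tau$ put

$$
\omega_\tau(H)=q_\tau^{-2\kappa(H)}\prod_{\tau'}\omega_{\tau'}(H\cap E_{\tau'}),
$$

where $\tau'$ runs over the children of $\tau$. By induction, each $\omega_\tau$ is multiplicative over components. At the root, $\omega_o(H)=\Pi(H)^2/\Lambda(H)$.

Let $\eta_j=\frac9{100}(3/4)^j$ and $\alpha_j=1-\eta_0-\dots-\eta_j>0$. For a word $\tau$ of length $L-j$ define

$$
S_\tau(v)=\sum_{\substack{H\subseteq E_\tau\text{ connected}\\v\in V(H)}}\omega_\tau(H)e^{\alpha_j|V(H)|},\qquad
\Sigma_\tau(v)=\sum_{c\text{ below }\tau}S(E_c,v).
$$

For colors put $S_c(v)=S(E_c,v)$. By (a), (R3) and Lemma 2, each $S_c(v)$ is at most $1/100$. There are at most $9\cdot3^j$ colors below $\tau$, so

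$$
4^{-j}\Sigma_\tau(v)\le\eta_j.\tag{5}
$$

**2) Induction towards the root.** We claim that

$$
S_\tau(v)\le q_\tau^{-2}\,4^{-j}\,\Sigma_\tau(v).\tag{6}
$$

Take as pieces the connected subsets $\gamma$ of the sets $E_{\tau'}$, for the children $\tau'$ of $\tau$. Give them the weights $z(\gamma)=\omega_{\tau'}(\gamma)e^{\alpha_j|V(\gamma)|}$, and take $\eta=\eta_j$. Then

$$
\sigma(v)=\sum_{\tau'}S_{\tau'}(v)\le4^{-j}\Sigma_\tau(v).
$$

For $j=0$ this holds by definition. For $j\ge1$ it follows from (6) for the children, since $q_{\tau'}=2$. By (5), Lemma 5 applies.

A connected $H\subseteq E_\tau$ is determined by the set $\Gamma$ of components of the graphs $H\cap E_{\tau'}$. Since $\kappa(H)=1$ and $|V(H)|\le\sum_{\gamma\in\Gamma}|V(\gamma)|$,

$$
\omega_\tau(H)e^{\alpha_j|V(H)|}\le q_\tau^{-2}\prod_{\gamma\in\Gamma}z(\gamma).
$$

Lemma 5 now gives (6).

**3) Sum over all edge sets.** At the root, $q_o^{-2}4^{-L}=Q^{-2}$. Summing (6) over $v$ shows that the total weight $\omega_o$ of the connected edge sets is at most $\Sigma/Q^2\le\varepsilon^2/2$. By multiplicativity, on $\mathcal G$,

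$$
\sum_{H\ne\emptyset}\omega_o(H)\le e^{\varepsilon^2/2}-1\le\varepsilon^2.\tag{7}
$$

**4) Averaging over the digits.** Let $\mu$ be the law of $(s^*_{uv})_{uv\in E}$ restricted to $\mathcal G$. Its Fourier coefficients are $\hat\mu(H)=\mathbb E[1_{\mathcal G}\Pi(H)]$. By the Cauchy–Schwarz inequality and Lemma 4,

$$
\hat\mu(H)^2\le\mathbb E\big[\Lambda(H)1_{\mathcal E(H)}\big]\;\mathbb E\Big[1_{\mathcal G}\frac{\Pi(H)^2}{\Lambda(H)}\Big]\le\mathbb E[1_{\mathcal G}\,\omega_o(H)].
$$

Thus $\sum_{H\ne\emptyset}\hat\mu(H)^2\le\varepsilon^2$ by (7). By Parseval's identity, $\mu$ is within $\varepsilon$ of $\mathbb P(\mathcal G)$ times the uniform law in $L^2$, and hence in $L^1$. Restoring the event $\mathcal G^c$ adds at most $2\mathbb P(\mathcal G^c)$ to the $L^1$ distance. Total variation is half of that distance. ∎

### B.4 Choice of the parameters

Put $m=\lceil8\log n\rceil$ and $d=C_1m^2$. By (4) and Lemma 6, it suffices to choose $L$ so that (a) and (b) hold with probability at least $1-\varepsilon/4$. The dimension used is $O(3^L\log^2n)$.

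**1) The bound $n\log n$.** Let $L$ be the least positive integer with $3^L\ge n/(\varepsilon^2\log n)$. Let $\mathcal G$ be the event that, at each word of length $L$, no label is shared by more than $m$ nodes. Since $en/(Qm)\le\varepsilon/e$ and $m\ge e$,

$$
\mathbb P(\mathcal G^c)\le3^LQ\binom nmQ^{-m}\le Q^2\Big(\frac{en}{Qm}\Big)^m\le n^2(\varepsilon/e)^{m-2}\le\varepsilon e^2n^{-6}\le\varepsilon/4 .
$$

On $\mathcal G$, condition (a) holds. By (R3) and Lemma 2, $S(E_c,v)\le1/(100m)$ for every color $c\ne c(v,v)$. Therefore

$$
\Sigma\le n\Big(\frac{9Q}{100m}+\frac1{100}\Big)\le\frac{\varepsilon^2Q^2}2,
$$

where we used $n/\log n\le\varepsilon^2Q$ and $n\le(n/\log n)^2$. The dimension is $O(\varepsilon^{-2}n\log n)$.

**2) The bound for sparse graphs.** Let $L$ be the least positive integer with $3^L\ge12(n\Delta^3)^{1/4}/\varepsilon$. Then $4\Delta/Q\le\varepsilon/e$.

Each node lies in at most $(4\Delta)^{h-1}$ subtrees of $G$ with $h$ nodes, because there are at most $4^{h-1}$ rooted plane trees of this size. A given subtree is monochromatic with probability at most $Q^{2-h}$. Indeed, the digits of the endpoints of one edge fix the color, and (R2) then prescribes one label for every other node.

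Let $Y_h$ count the pairs consisting of a node and a monochromatic subtree with $h$ nodes that contains it. Then

$$
\mathbb EY_h\le n(4\Delta)^{h-1}Q^{2-h}.
$$

Condition (a) can fail only if $Y_{m+1}\ge1$. This has probability at most $4n\Delta(\varepsilon/e)^{m-1}\le\varepsilon/8$.

Let $Y'$ count the pairs consisting of a node $v$ and a monochromatic triangle through it. By (R3), the triangle has color $c(v,v)$ and its three labels agree. So $\mathbb EY'\le n\Delta^2/Q^2$.

If $S(E_c,v)>0$, then $v$ lies in a connected even subgraph of $E_c$, which is a triangle or has at least four nodes. Under (a) we thus have $\Sigma\le(Y_4+Y')/100$. The right side has mean at most $n\Delta^3/Q^2$. By Markov's inequality, it exceeds $\varepsilon^2Q^2/2$ with probability at most

$$
\frac{2n\Delta^3}{\varepsilon^2Q^4}\le\frac\varepsilon8 .
$$

Hence (a) and (b) hold with probability at least $1-\varepsilon/4$. The dimension is $O(\varepsilon^{-1}(n\Delta^3)^{1/4}\log^2n)$. Together with step 1, this proves part 1 of the theorem.

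**3) Even cycles.** For i.i.d. noise with law $P$, let $\mathcal K$ be the integral operator on $L^2(P)$ with kernel $\operatorname{sgn}(\mathbf x^\top\mathbf y)$. It is self-adjoint and has Hilbert–Schmidt norm one. The product of the signs along a cycle of length $2\ell$ has mean $\operatorname{tr}\mathcal K^{2\ell}>0$, whereas it has mean zero under the uniform law. This proves part 2. ∎

## C Proof of Corollary 1

**1)** Order the nodes of $G_T$ by time, and within each snapshot by a degeneracy order. Each node then has at most $k+1$ earlier neighbors, so part 1 follows from Theorem 1. Part 2 follows from Theorem 2, because $G_T$ has $|V|T$ nodes and maximum degree at most $\Delta+2$.

**2)** Forster's theorem [17] states that a matrix $B\in\{-1,1\}^{p\times p}$ with entries $\operatorname{sgn}(\mathbf y_i^\top\mathbf z_j)$, where $\mathbf y_i,\mathbf z_j\in\mathbb R^F$, satisfies $\|B\|_{\rm op}\ge p/F$. Hence

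$$
p^{-4}\operatorname{tr}\big((BB^\top)^2\big)\ge F^{-4}.
$$

Draw the $2p$ vectors independently from the common law of the noise, take expectations, and let $p\to\infty$. The terms with repeated indices vanish in the limit. The product of the signs along a four-cycle therefore has mean at least $F^{-4}$.

**3)** One spatial edge gives $r=\lfloor T/2\rfloor$ node-disjoint four-cycles in $G_T$, and their sign products are independent. Consider the event that the average of these products exceeds $F^{-4}/2$. By Hoeffding's inequality, it has probability at least $1-e^{-r/(8F^8)}$ under the noise and at most $e^{-r/(8F^8)}$ under the uniform law. This proves part 3. ∎
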